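# Sliced-Wasserstein Estimation with Spherical Harmonics: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sliced-Wasserstein (SW) distance is given by an integral over the unit sphere of $\mathbb R^d$. The Spherical Harmonics Control Variates (SHCV) estimate of Leluc et al. (2024) approximates this integral from $n$ random directions, by regression on the even harmonics of degree at most $2L$. Their main theorem states that the error is $\mathcal O_{\mathbb P}(L^{-1}n^{-1/2})$ when $L=o(n^{1/(2(d-1))})$. A short, self-contained proof is given here under the same assumptions. Bessel's inequality bounds the approximation error. The sampling error is read off the normal equations with one variance bound. The proof uses no Jackson-type theorem, no inverse Gram matrix and no exponential concentration inequality, and it yields a finite-sample bound with explicit constants. A separate refinement extends the rate to $L=o(n^{2/(3(d-1))})$.

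## 1. Introduction

The SW distance (Rabin et al., 2012) compares two probability measures through the transport costs between their one-dimensional projections. Averaging these costs over $n$ random directions leaves an integration error of order $n^{-1/2}$. Leluc et al. (2024) reduce this error by using spherical harmonics as *control variates*, with coefficients fitted by ordinary least squares (OLS). Their Theorem 2 shows that harmonics of degree up to $2L$ gain a factor $L^{-1}$, for all measures with finite moments of order $p$.

The original proof rests on two substantial results. The first is Jackson's theorem on the sphere (Newman & Shapiro, 1964), which constructs a uniform polynomial approximation of the integrand. The second is the theorem of Portier & Segers (2019) on OLS with a growing number of control variates, which analyses the intercept as a ratio of two expressions involving the inverse empirical Gram matrix.

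In this paper, we do without both. Only a mean-square approximation is needed, and one integration by parts provides it. Nor do the normal equations need to be solved: they already express the coefficient error as the fixed point of a contraction.

**Related methods.** Leluc et al. (2021) obtain a finite-sample OLS bound for sub-Gaussian residuals from a matrix Chernoff inequality, at the price of a logarithmic factor. Cohen et al. (2013) and Migliorati & Nobile (2022) use matrix Chernoff bounds for least-squares approximation and cubature. The closest recent work is that of Douzal et al. (2026). They study a variant of SHCV that redraws the directions until the Gram matrix is well conditioned, using a matrix Chernoff bound and the Sobolev regularity of the integrand. They also remark that their analysis extends the guarantee of Leluc et al. (2024) to a non-asymptotic $L^1$ bound of the same rate.

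The ingredients kept here are known, and our contribution is the shorter route through them. Second-moment bounds for empirical inner products appear in Newey (1997), Cohen et al. (2013) and Portier & Segers (2019). The split of the error into an oracle term and a cross term is used in Leluc et al. (2021). The Lipschitz property of the integrand is found in Nietert et al. (2022), Xu & Huang (2022) and Han (2023). The invariance argument in Lemma 1 and the spectral tail bound in Lemma 2 are classical. Each of these steps is proved below.

**Contributions.**

- We prove the SHCV convergence rate at full strength from textbook facts alone (Theorem 1). The whole proof is Appendix A.
- We obtain an explicit bound for every $n$ and $L$. Its constant is free of the factor $d$ that comes with Jackson's theorem.
- Separately, we show that iterating the fixed-point equation raises the admissible number of control variates from $o(n^{1/2})$ to $o(n^{2/3})$ (Proposition 2).

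**Outline.** Sections 2 and 3 recall the distance and its estimate. Section 4 states the results and Section 5 concludes. The proofs are in the appendices.

**Notation.** Throughout, $d\ge2$ and $p\in[1,\infty)$. We write $\mathcal P_p(\mathbb R^d)$ for the probability measures with finite $p$th moment and $\|\cdot\|$ for the Euclidean norm. The directions $\theta_1,\dots,\theta_n$ are independent with law $\mathrm U$, the uniform probability measure on $\mathbb S^{d-1}$. For a scalar or vector function $h$ on the sphere,
$$
\mathrm I(h)=\int h\,\mathrm{dU},\qquad \mathrm I_n(h)=\frac1n\sum_{i=1}^n h(\theta_i).
$$
The gradient and the Laplace–Beltrami operator of the sphere are $\nabla$ and $\Delta_{\mathbb S}$.

## 2. Sliced-Wasserstein Distance

The Wasserstein distance $\mathrm W_p$ between two laws on the line is the infimum of $(\mathbb E|S-T|^p)^{1/p}$ over all couplings $(S,T)$ of these laws. It is a metric on $\mathcal P_p(\mathbb R)$.

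**Definition 1** (SW distance). Let $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, $X\sim\mu$ and $Y\sim\nu$. Denote by $\mu_\theta$ and $\nu_\theta$ the laws of $\langle\theta,X\rangle$ and $\langle\theta,Y\rangle$. Then
$$
\mathrm{SW}_p^p(\mu,\nu)=\mathrm I(f),\qquad f(\theta)=\mathrm W_p^p(\mu_\theta,\nu_\theta).
$$

The integrand $f$ is even, because $x\mapsto-x$ is an isometry of the line. The measures enter our bounds only through
$$
m=(\mathbb E\|X\|^p)^{1/p}+(\mathbb E\|Y\|^p)^{1/p}.
$$

## 3. Monte Carlo with Spherical Harmonics

### 3.1. Calculus on the Sphere

A spherical harmonic of degree $\ell$ is the restriction to $\mathbb S^{d-1}$ of a harmonic polynomial that is homogeneous of degree $\ell$. It has the parity of $\ell$. We use two textbook facts.

**(F1)** Harmonics of different degrees are orthogonal, and together they span a dense subspace of $L_2(\mathrm U)$. A harmonic $g$ of degree $\ell$ satisfies $-\Delta_{\mathbb S}\,g=\ell(\ell+d-2)\,g$ (Dai & Xu, 2013, Chapters 1–2).

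**(F2)** An $M$-Lipschitz function $h$ on the sphere has a weak gradient with $\|\nabla h\|\le M$ almost everywhere. In particular, $\mathrm I(\langle\nabla h,\nabla g\rangle)=-\mathrm I(h\,\Delta_{\mathbb S}\,g)$ for every smooth $g$ (Evans & Gariepy, 1992, Section 4.2, applied in charts).

### 3.2. The SHCV Estimate

For an integer $L\ge1$, let $V$ be the span of the harmonics of degrees $0,2,\dots,2L$. Let $\varphi=(\varphi_0,\dots,\varphi_s)^\top$ be an orthonormal basis of $V$ made of harmonics, with $\varphi_0=1$. Put $D=s+1=\dim V$. The control variates are $\varphi_1,\dots,\varphi_s$.

**Definition 2** (SHCV; Leluc et al., 2024). The estimate $\mathrm{SHCV}^p_{n,L}(\mu,\nu)$ is the intercept $\hat\beta_0$, where
$$
\hat\beta\in\operatorname*{arg\,min}_{\beta\in\mathbb R^D}\ \mathrm I_n\big[(f-\beta^\top\varphi)^2\big].\tag{1}
$$

If the intercept is not unique, any measurable real-valued convention may be used. The population coefficients, the residual and its variance are
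$$
\beta^\star=\mathrm I(f\varphi),\qquad \varepsilon=f-\varphi^\top\beta^\star,\qquad \sigma^2=\mathrm I(\varepsilon^2).
$$
Note that $\beta^\star_0=\mathrm I(f)$ and $\mathrm I(\varepsilon\varphi)=0$. In particular, $\mathrm I(\varepsilon)=0$.

## 4. Theoretical Analysis

### 4.1. Elementary Bounds

The first two statements are deterministic.

**Lemma 1** (Control space). *For every $\theta\in\mathbb S^{d-1}$, we have $\|\varphi(\theta)\|^2=D\le(2L+1)^{d-1}$.*

**Lemma 2** (Residual). *For all $\mu,\nu\in\mathcal P_p(\mathbb R^d)$, we have $\sigma\le p\,m^p/(2L+2)$.*

The third says that the fitted intercept has an error of order $\sigma/\sqrt n$, just as if the optimal coefficients of the control variates were known.

**Proposition 1** (Sampling error). *Let $n\ge1$ and $t>0$. With probability at least $1-2/t-4D^2/n$, problem (1) has a unique solution and $|\hat\beta_0-\mathrm I(f)|\le t\sigma/\sqrt n$.*

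### 4.2. Error Bound

Together, these statements give Theorem 2 of Leluc et al. (2024), which is (3) below.

**Theorem 1** (Convergence rate). *Let $d\ge2$, $p\in[1,\infty)$ and $\mu,\nu\in\mathcal P_p(\mathbb R^d)$. For all $n,L\ge1$ and $t>0$, with probability at least $1-2/t-4(2L+1)^{2(d-1)}/n$, the estimate is uniquely defined and*
$$
\big|\mathrm{SHCV}^p_{n,L}(\mu,\nu)-\mathrm{SW}_p^p(\mu,\nu)\big|\le\frac{t\,p\,m^p}{(2L+2)\sqrt n}.\tag{2}
$$
*Consequently, for every degree sequence $L=L_n=o(n^{1/(2(d-1))})$,*
$$
\big|\mathrm{SHCV}^p_{n,L}(\mu,\nu)-\mathrm{SW}_p^p(\mu,\nu)\big|=\mathcal O_{\mathbb P}(L^{-1}n^{-1/2}).\tag{3}
$$

All four statements are proved in Appendix A.

**Remark 1** (Constants). Jackson's theorem bounds $\sigma$ by $CdM/(2L)$, where $M$ is a Lipschitz constant of $f$ and $C$ is an absolute constant. The proof of Lemma 2 gives $M/(2L+2)$.

### 4.3. Larger Degrees

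The growth condition on $L$ can be relaxed. The following complement is proved in Appendix B and plays no role in Theorem 1.

**Proposition 2** (Wider range). *Proposition 1 remains true with $4D^2/n$ replaced by $64D^3/n^2$. Hence (3) holds whenever $L=o(n^{2/(3(d-1))})$.*

In dimension $d=3$, the guaranteed rate improves from $n^{-3/4+o(1)}$ to $n^{-5/6+o(1)}$. We are not aware of an earlier statement of this range for SHCV. The exponent $2/3$ also occurs in Lei & Ding (2021), for regression adjustment in randomized experiments after a leverage-based bias correction. No correction is needed here, because $\|\varphi\|^2$ is constant.

## 5. Conclusion

The SHCV rate follows from two properties of spherical harmonics. Their gradients are orthogonal, which gives the factor $L^{-1}$. Their span is rotation invariant, which keeps the cost of fitting the coefficients within the Monte Carlo error of the residual. We have not addressed whether (3) persists when the number of control variates is nearly proportional to $n$.

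## References

- Cohen, A., Davenport, M. A., and Leviatan, D. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 2013. arXiv:1111.4422.
- Dai, F. and Xu, Y. *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, 2013.
- Douzal, A., Dieuleveut, A., and Scornet, E. Computationally efficient minimax estimation of sliced Wasserstein distances. arXiv:2612.26989, 2026.
- Evans, L. C. and Gariepy, R. F. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- Han, R. Sliced Wasserstein distance between probability measures on Hilbert spaces. Preprint, 2023.
- Lei, L. and Ding, P. Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika*, 2021. arXiv:1806.07585.
- Leluc, R., Portier, F., and Segers, J. Control variate selection for Monte Carlo integration. *Statistics and Computing*, 2021. arXiv:1906.10920.
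- Leluc, R., Dieuleveut, A., Portier, F., Segers, J., and Zhuman, A. Sliced-Wasserstein estimation with spherical harmonics as control variates. *ICML*, 2024. arXiv:2402.01493.
- Migliorati, G. and Nobile, F. Stable high-order randomized cubature formulae in arbitrary dimension. *Journal of Approximation Theory*, 2022. arXiv:1812.07761.
- Newey, W. K. Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, 1997.
- Newman, D. J. and Shapiro, H. S. Jackson's theorem in higher dimensions. In *On Approximation Theory*. Birkhäuser, 1964.
- Nietert, S., Sadhu, R., Goldfeld, Z., and Kato, K. Statistical, robustness, and computational guarantees for sliced Wasserstein distances. *NeurIPS*, 2022. arXiv:2210.09160.
- Portier, F. and Segers, J. Monte Carlo integration with a growing number of control variates. *Journal of Applied Probability*, 2019. arXiv:1801.01797.
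- Rabin, J., Peyré, G., Delon, J., and Bernot, M. Wasserstein barycenter and its application to texture mixing. In *Scale Space and Variational Methods in Computer Vision*. Springer, 2012.
- Xu, X. and Huang, Z. Central limit theorem for the sliced 1-Wasserstein distance and the max-sliced 1-Wasserstein distance. arXiv:2205.14624, 2022.

## A. Proof of the Convergence Rate

### A.1. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For a rotation $R$, the components of $\varphi\circ R$ form another orthonormal basis of $V$. Thus $\varphi\circ R=Q\varphi$ for an orthogonal matrix $Q$. It follows that $\|\varphi\|^2$ is constant on the sphere, hence equal to its integral $D$.

Multiplying a harmonic of degree $2\ell\le 2L$ by $\|x\|^{2(L-\ell)}$ does not change it on the sphere. So $V$ lies in the span of the monomials of degree exactly $2L$. Each of these is determined by its first $d-1$ exponents, whence $D\le(2L+1)^{d-1}$. ∎

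**Proof of Lemma 2.** Put $w=f^{1/p}$. Minkowski's inequality gives $0\le w\le m$. The triangle inequality and the couplings $(\langle\theta,X\rangle,\langle\gamma,X\rangle)$ and $(\langle\theta,Y\rangle,\langle\gamma,Y\rangle)$ give
$$
|w(\theta)-w(\gamma)|\le \mathrm W_p(\mu_\theta,\mu_\gamma)+\mathrm W_p(\nu_\theta,\nu_\gamma)\le m\|\theta-\gamma\|.
$$
Hence $f=w^p$ is $pm^p$-Lipschitz.

By (F1), we can complete $\varphi_0,\dots,\varphi_s$ to an orthonormal basis of the even functions in $L_2(\mathrm U)$, using harmonics $(\varphi_j)_{j>s}$ with eigenvalues $\lambda_j\ge(2L+2)^2$. By (F2), for every Lipschitz $h$,
$$
\mathrm I(\langle\nabla h,\nabla\varphi_j\rangle)=\lambda_j\,\mathrm I(h\varphi_j).
$$
Taking $h=\varphi_k$ shows that the vector fields $\lambda_j^{-1/2}\nabla\varphi_j$, $j>s$, are orthonormal. Taking $h=f$ shows that $\nabla f$ has coefficients $\lambda_j^{1/2}\,\mathrm I(f\varphi_j)$ along them. Parseval's identity for the even function $f$ and Bessel's inequality for $\nabla f$ now yield
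$$
(2L+2)^2\sigma^2\le\sum_{j>s}\lambda_j\,\mathrm I(f\varphi_j)^2\le \mathrm I(\|\nabla f\|^2)\le(pm^p)^2.\qquad∎
$$

### A.2. Proof of Proposition 1

We may assume $4D^2\le n$, since the claim is void otherwise. For $h\in L_2(\mathrm U)$, define the random vector $Z(h)=\mathrm I_n(h\varphi)-\mathrm I(h\varphi)$. It is linear in $h$. By independence and Lemma 1,
$$
\mathbb E\|Z(h)\|^2\le\frac1n\,\mathrm I(h^2\|\varphi\|^2)=\frac Dn\,\mathrm I(h^2).\tag{4}
$$

Let $\hat\beta$ be any solution of (1) and put $c=\hat\beta-\beta^\star$, so that $c_0$ is the integration error. The fitted residual $r=f-\hat\beta^\top\varphi=\varepsilon-c^\top\varphi$ satisfies $\mathrm I_n(r\varphi)=0$ by the normal equations, and $\mathrm I(r\varphi)=-c$ by orthonormality. Therefore $c=Z(r)$, that is,
$$
c=Z(\varepsilon)-\sum_{j=0}^s c_j\,Z(\varphi_j).\tag{5}
$$

Consider the event $\mathcal E=\{\sum_{j=0}^s\|Z(\varphi_j)\|^2\le1/4\}$. By (4) and Markov's inequality, $\mathbb P(\mathcal E^c)\le4D^2/n$. On $\mathcal E$, the Cauchy–Schwarz inequality shows that the right-hand side of (5) is $\tfrac12$-Lipschitz in $c$. So on this event $c$ is unique and
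$$
\|c\|\le2\|Z(\varepsilon)\|.\tag{6}
$$

Since $\varphi_0=1$, coordinate $0$ of $Z(\varphi_j)$ equals coordinate $j$ of $Z(1)$. Coordinate $0$ of (5) thus reads
$$
c_0=\mathrm I_n(\varepsilon)-c^\top Z(1).
$$
Using $\mathbb E[\mathrm I_n(\varepsilon)^2]=\sigma^2/n$ together with (6), Cauchy–Schwarz and (4), we obtain
$$
\mathbb E\big[|c_0|\mathbf 1_{\mathcal E}\big]\le\frac{\sigma}{\sqrt n}+2\,\mathbb E\big[\|Z(\varepsilon)\|\,\|Z(1)\|\big]\le\frac{\sigma}{\sqrt n}+\frac{2D\sigma}{n}\le\frac{2\sigma}{\sqrt n}.
$$
By Markov's inequality, the event $\mathcal E\cap\{|c_0|>t\sigma/\sqrt n\}$ has probability at most $2/t$ (and probability zero if $\sigma=0$). ∎

### A.3. Proof of Theorem 1

Inserting Lemmas 1 and 2 into Proposition 1 gives (2). If $L=o(n^{1/(2(d-1))})$, then $(2L+1)^{2(d-1)}/n\to0$. Given $\delta>0$, the bound (2) with $t=4/\delta$ therefore fails with probability less than $\delta$ for all large $n$. Enlarging the constant covers the finitely many remaining values of $n$. This proves (3). ∎

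## B. Extension to Larger Degrees

**Proof of Proposition 2.** We may assume $64D^3\le n^2$, which implies $D\le n/8$. Put
$$
B_i=\varphi(\theta_i)\varphi(\theta_i)^\top-\mathrm{Id},\qquad A=\frac1n\sum_{i=1}^nB_i.
$$
The symmetric matrix $A$ has columns $Z(\varphi_j)$, so (5) reads $c=Z(\varepsilon)-Ac$. Substituting this equation into itself and taking coordinate $0$ gives, with $e_0=(1,0,\dots,0)^\top$,
$$
c_0=\mathrm I_n(\varepsilon)-Z(1)^\top Z(\varepsilon)+(A^2e_0)^\top c.\tag{7}
$$

**Fourth moment of $A$.** We have $\mathbb EB_i=0$. Lemma 1 gives $\mathbb EB_i^2=s\,\mathrm{Id}$ and $\|B_i\|_{\mathrm{op}}=s$. Fix a unit vector $v$ and expand $n^4\,\mathbb E[v^\top A^4v]$. Terms in which some index occurs exactly once vanish. Each of the $n$ terms with four equal indices is at most $s^3$. The other $3n(n-1)$ terms have one of the forms
$$
\mathbb E[v^\top B_1^2B_2^2v]=s^2,\qquad \mathbb E\|B_2B_1v\|^2=s^2,\qquad \mathbb E\langle B_2B_1v,B_1B_2v\rangle\le s^2,
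$$
where the last bound is by Cauchy–Schwarz. Hence
$$
\mathbb E\|A^2v\|^2\le\frac{s^3}{n^3}+\frac{3s^2}{n^2}\le\frac{4D^2}{n^2}.\tag{8}
$$
Summing over an orthonormal basis gives $\mathbb E\operatorname{Tr}(A^4)\le4D^3/n^2$. Since $\|A\|_{\mathrm{op}}^4\le\operatorname{Tr}(A^4)$, the event $\mathcal E'=\{\|A\|_{\mathrm{op}}\le1/2\}$ fails with probability at most $64D^3/n^2$. On $\mathcal E'$, the vector $c$ is again unique and satisfies (6).

**The cross term.** We have
$$
Z(1)^\top Z(\varepsilon)=\frac1{n^2}\sum_{i,k=1}^nH_{ik},\qquad H_{ik}=\varepsilon(\theta_k)\sum_{j=1}^s\varphi_j(\theta_i)\varphi_j(\theta_k).
$$
By Lemma 1, $H_{ii}=s\,\varepsilon(\theta_i)$, so the diagonal contributes $(s/n)\,\mathrm I_n(\varepsilon)$. For $i\ne k$, we have $\mathbb EH_{ik}^2=s\sigma^2$, and $H_{ik}$ integrates to zero in each of its two variables. Among the other off-diagonal terms, it can therefore be correlated only with $H_{ki}$. Thus $T=n^{-2}\sum_{i\ne k}H_{ik}$ satisfies $\mathbb ET^2\le2D\sigma^2/n^2$.

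**Collecting the terms.** Equation (7) becomes $c_0=(1-s/n)\,\mathrm I_n(\varepsilon)-T+(A^2e_0)^\top c$. By (4), (6), (8) and Cauchy–Schwarz,
$$
\mathbb E\big[|c_0|\mathbf 1_{\mathcal E'}\big]\le\frac{\sigma}{\sqrt n}\left(1+\sqrt{\frac{2D}{n}}+\frac{4D^{3/2}}{n}\right)\le\frac{2\sigma}{\sqrt n}.
$$
Markov's inequality gives the first claim. If $L=o(n^{2/(3(d-1))})$, then $D^3/n^2\to0$ by Lemma 1, and (3) follows as in Appendix A.3. ∎
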